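\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\relu}{\mathit{relu}}
\newcommand{\emb}{\mathit{emb}}
\newcommand{\gate}{\mathit{gate}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\out}{\mathit{out}}
\newcommand{\ssmSAT}{\textnormal{\textsc{ssmSAT}}}
\newcommand{\tiSSM}{\mathfrak{S}_{\mathrm{ti}}}
\newcommand{\diagSSM}{\mathfrak{S}_{\mathrm{diag}}}

\title{A Short Proof that Satisfiability in\\ State Space Models is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alsmann and Lange proved that satisfiability for State Space Models (SSM) is
undecidable, even if every gate is a constant diagonal matrix. We give a short
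proof which needs only one layer and one output node. Halting of a Minsky
machine is restated as a single equation between two sums of powers of two, and
a diagonal recurrence evaluates both sums by Horner's rule. A second short
argument, using two layers with identity gates, gives the version of their
theorem for logarithmic precision. Both proofs assume only that halting of
Minsky machines is undecidable.
\end{abstract}

\section{Introduction}

State Space Models (SSM) process a sequence by alternating linear recurrences
with neural networks that act on each position separately. The most basic
verification question about such a model is satisfiability: does it accept any
input at all? The main theorem of Alsmann and Lange \cite[Thm.~6]{AL25} says that
no algorithm answers this question, even for models that are both time-invariant
and diagonal. They also show that this remains true at logarithmic precision
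\cite[Thm.~7]{AL25}.

Their proof builds a three-layer SSM which reads a proposed run of a Minsky
machine and checks it step by step. The model adds up the counters, stores the
history of control states in binary fractions, decodes the previous state from
these fractions, looks up the transition in a table realised by a neural
network, tests the counters, and accumulates the errors.

In this paper we prove the theorem without any of these components. The input
describes only a \emph{set} of configurations, and one linear equation certifies
that this set contains a halting run. The resulting model has a single layer, so
the conclusion is also stronger. For logarithmic precision we give a separate
half-page proof, which keeps the step-by-step view but needs no history, decoder
or table.

\paragraph{Related Work.}
The closest work is \cite{AL25}, whose history encoding comes from Sarrof et
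al.~\cite{SVH24}. Two later papers together offer another route to the theorem.
Yang et al.~\cite{YBZCL26} show that emptiness for the counting logic C-RASP is
undecidable at depth two, and Alsmann et al.~\cite[Cor.~5]{ANL26} translate such
formulas into SSM. That route depends on the undecidability of Hilbert's tenth
problem. Fijalkow et al.~\cite{FOPSW19} prove reachability undecidable for linear
time-invariant systems whose inputs range over a finite union of affine
subspaces, whereas an SSM has finitely many input letters.

Several of our ingredients are classical. Lemma~\ref{lem:affine} is Minsky's
prime-power coding \cite{Min67} in the style of Conway's generalised Collatz maps
\cite{Con72}; we include its proof. The equation in Lemma~\ref{lem:sum} is flow
conservation along a path, written as a generating function. Generating functions
for the Collatz map were studied by Berg and Meinardus \cite{BM94}, and Lohrey
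and Steinberg \cite{LS11} obtain undecidability by turning computations into
cancelling sums. To our knowledge, the use of these ideas to reduce halting to a
single SSM layer is new. Our second proof follows \cite{AL25} in checking a
guessed run with prefix sums, a technique also found in work on counting logics
\cite{LMP12}. It treats control states as counters, as is usual for Petri nets.

\section{Preliminaries}

\paragraph{Notation.}
We write $\nats=\{0,1,\dots\}$, $\nats_{>0}=\nats\setminus\{0\}$ and
$[p]=\{1,\dots,p\}$. The $i$-th unit vector is $\bs e_i$, the identity matrix is
$I$, and $(\bs u,\bs v)$ is the concatenation of two vectors.

\paragraph{Feedforward Neural Networks.}
A \emph{node} applies $\relu(x)=\max(0,x)$ to an affine function of its inputs. A
\emph{feedforward neural network} (FNN) is a sequence of layers of nodes, each
reading the outputs of the layer before. A node can pass on a non-negative value
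unchanged.

\paragraph{State Space Models.}
We use the model of \cite{AL25}. An SSM layer of dimension $d$ consists of a
vector $\bs h_0\in\reals^d$, maps $\gate\colon\reals^d\to\reals^{d\times d}$ and
$\inc\colon\reals^d\to\reals^d$, and an FNN
$\phi\colon\reals^d\times\reals^d\to\reals^d$. It turns $\bs x_1\cdots\bs x_n$
into $\bs z_1\cdots\bs z_n$, where
\[
  \bs h_t=\gate(\bs x_t)\,\bs h_{t-1}+\inc(\bs x_t),\qquad
  \bs z_t=\phi(\bs h_t,\bs x_t).
\]
An SSM $\mathcal S$ over a finite alphabet $\Sigma$ consists of an embedding
$\emb\colon\Sigma\to\reals^d$, a sequence of such layers, and an FNN
$\out\colon\reals^d\to\reals$. Given $w\in\Sigma^+$, it embeds each letter,
applies the layers in order, and applies $\out$ to the last vector. The result is
$\mathcal S(w)$, and $w$ is \emph{accepted} if $\mathcal S(w)=1$. The problem
$\ssmSAT[\mathfrak S]$ asks whether a given SSM from the class $\mathfrak S$
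accepts some word.

\paragraph{Arithmetic.}
Arithmetic is exact unless stated otherwise. In the variant
$\ssmSAT^{\mathrm{fix}}_{\log}[\mathfrak S]$, a word $w$ is evaluated with numbers
of $\mathcal O(\log\max(|\Sigma|,|w|))$ bits. We only use that this suffices to
compute exactly with integers of absolute value $\mathcal O(|\Sigma|\cdot|w|)$.
The rules for rounding and overflow will not matter.

\paragraph{Minsky Machines.}
A Minsky machine $M$ has states $[m]$, including an initial state $q_0$ and a
final state $q_f\ne q_0$, and two counters. Every state $q\neq q_f$ carries one
instruction concerning a counter $i\in\{1,2\}$:
\begin{itemize}
  \item \emph{increment}: add one to counter $i$ and go to state $q'$; or
  \item \emph{test}: if counter $i$ is positive, subtract one from it and go to
        $q'$, otherwise go to $q''$.
\end{itemize}
Thus every configuration $(q,c_1,c_2)\in[m]\times\nats^2$ with $q\ne q_f$ has
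exactly one successor. We write $\vdash$ for this step relation. The machine
\emph{halts} if its run from $(q_0,0,0)$ reaches the state $q_f$.

\begin{theorem}[\cite{Min67}]\label{thm:minsky}
It is undecidable whether a given Minsky machine halts.
\end{theorem}

\section{Overview}

An SSM is \emph{time-invariant} (class $\tiSSM$) if each of its $\gate$ maps is
constant, and \emph{diagonal} (class $\diagSSM$) if their values are diagonal
matrices. Every layer we construct computes $\bs h_t=A\bs h_{t-1}+\bs x_t$ for a
fixed diagonal matrix $A$, so our models lie in both classes.
Table~\ref{tab:overview} compares them with the model of \cite{AL25}.

\begin{table}[ht]
\caption{Reductions from halting to satisfiability in $\tiSSM\cap\diagSSM$.}
\label{tab:overview}
\medskip
\centering\small
\begin{tabular}{lclll}
\toprule
 & layers & diagonal entries & check at each position & precision\\
\midrule
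\cite[Thms.~6, 7]{AL25} & 3 & $0,\frac14,1$ & decoder, table, counter tests & exact or log\\
Theorem~\ref{thm:main} & 1 & powers of two & none & exact\\
Theorem~\ref{thm:log} & 2 & $1$ & equality of two bit vectors & exact or log\\
\bottomrule
\end{tabular}
\end{table}

The idea behind Theorem~\ref{thm:main} is to code configurations by numbers so
that a halting run ends in $0$. Along a sequence such as $5\to2\to7\to0$, the sum
\[
  2^5+(2^2-2^5)+(2^7-2^2)+(2^0-2^7)
\]
telescopes to $1$. Conversely, a set of steps can produce the value $1$ only if
it contains a halting run. With a suitable coding, the exponents fall into
finitely many arithmetic progressions. The terms then fall into geometric
progressions, and these are what a constant diagonal gate generates.

\section{Undecidability}

We first code the steps of a Minsky machine by a function that is affine on
residue classes. For $g\colon\nats_{>0}\to\nats$ and $s\in\nats$, say that $s$
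\emph{reaches $0$} under $g$ if the sequence $s,g(s),g(g(s)),\dots$ ends in $0$.

\begin{lemma}[after \cite{Min67,Con72}]\label{lem:affine}
From a Minsky machine $M$ one can compute $s,p\in\nats_{>0}$ and
$a_r,b_r\in\nats$ for $r\in[p]$ such that $M$ halts if and only if $s$ reaches
$0$ under the function
\[
  g(pk+r)=a_rk+b_r\qquad(k\in\nats,\ r\in[p]).
\]
\end{lemma}
\begin{proof}
Let $\pi_1=2$ and $\pi_2=3$. Every positive integer has a unique representation
$my+q$ with $y\in\nats$ and $q\in[m]$. Using the instruction at $q$, define
\[
  g(my+q)=
  \begin{cases}
    m\pi_i y+q'  & \text{if $q$ increments counter $i$},\\
    my/\pi_i+q'  & \text{if $q$ tests counter $i$ and $\pi_i\mid y$},\\
    my+q''       & \text{if $q$ tests counter $i$ and $\pi_i\nmid y$},\\
    0            & \text{if $q=q_f$}.
  \end{cases}
\]
Code $(q,c_1,c_2)$ by $m\,2^{c_1}3^{c_2}+q$. Then $g$ sends this code to the code
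of the successor if $q\neq q_f$, and to $0$ if $q=q_f$. So $M$ halts if and only
if $s=m+q_0$ reaches $0$.

Let $p=6m$. Adding $p$ to the argument of $g$ preserves $q$ and adds $6$ to $y$.
The same case therefore applies, and the value grows by $\pi_ip$, $p/\pi_i$, $p$
or $0$, respectively. Take this increase as $a_r$, and take $b_r=g(r)$.
\end{proof}

The next lemma replaces the iteration of an arbitrary function by one equation.

\begin{lemma}\label{lem:sum}
Let $g\colon\nats_{>0}\to\nats$ and $s\in\nats$. Then $s$ reaches $0$ under $g$
if and only if some finite set $X\subseteq\nats_{>0}$ satisfies
\begin{equation}\label{eq:sum}
  2^s+\sum_{x\in X}2^{g(x)}\;=\;1+\sum_{x\in X}2^x.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that the iterates of $s$ are $s=x_0,x_1,\dots,x_n=0$. They are distinct,
since after a repetition the sequence would cycle forever. For
$X=\{x_0,\dots,x_{n-1}\}$, both sides of \eqref{eq:sum} equal
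$2^{x_0}+\dots+2^{x_n}$.

We prove the converse for all $s$ by induction on $|X|$. The right side of
\eqref{eq:sum} has exactly $|X|+1$ ones in binary. The left side is a sum of
$|X|+1$ powers of two. These powers must be distinct, as otherwise repeatedly
merging equal ones would give a binary expansion with fewer ones. By uniqueness
of binary expansions, $s\in X\cup\{0\}$. If $s=0$ we are done. Otherwise,
cancelling $2^s$ on both sides leaves \eqref{eq:sum} with $g(s)$ in place of $s$
and $X\setminus\{s\}$ in place of $X$. By induction $g(s)$ reaches $0$, and hence
so does $s$.
\end{proof}

It remains to let the input word choose $X$.

\begin{theorem}\label{thm:main}
$\ssmSAT[\tiSSM\cap\diagSSM]$ is undecidable, even for SSM that have one layer
and whose output FNN is a single node.
\end{theorem}
\begin{proof}
Given $M$, take $s,p,a_r,b_r$ and $g$ from Lemma~\ref{lem:affine}. The letters
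are the subsets $R\subseteq[p]$, and the dimension is $p+1$. Put
\[
  \emb(R)=\sum_{r\in R}\bigl(2^{b_r}\bs e_r+2^r\bs e_{p+1}\bigr),\qquad
  A=\mathrm{diag}(2^{a_1},\dots,2^{a_p},2^p).
\]
The layer computes $\bs h_t=A\bs h_{t-1}+\bs x_t$ from $\bs h_0=\bs 0$, and
$\phi$ passes on the non-negative vector $\bs h_t$. The output node is
$\out(\bs z)=\relu(2^s+z_1+\dots+z_p-z_{p+1})$.

Number the letters of a word from the right, $w=R_{n-1}\cdots R_1R_0$, and let
\[
  X_w=\{pk+r\mid 0\le k<n,\ r\in R_k\}.
\]
Every finite subset of $\nats_{>0}$ has this form. Unrolling the recurrence gives
\[
  \bs h_n=\sum_{k<n}A^k\,\emb(R_k)
  =\sum_{k<n}\sum_{r\in R_k}
     \bigl(2^{a_rk+b_r}\bs e_r+2^{pk+r}\bs e_{p+1}\bigr).
\]
Since $a_rk+b_r=g(pk+r)$, we obtain
\[
  \mathcal S(w)=\relu\Bigl(2^s+\sum_{x\in X_w}2^{g(x)}-\sum_{x\in X_w}2^x\Bigr).
\]
So $w$ is accepted exactly when $X_w$ satisfies \eqref{eq:sum}. By
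Lemmas~\ref{lem:affine} and~\ref{lem:sum}, $\mathcal S$ accepts some word if and
only if $M$ halts, which is undecidable by Theorem~\ref{thm:minsky}.
\end{proof}

This completes the proof of the main theorem. The numbers in it have linearly
many bits, so for logarithmic precision we use a different construction, which is
independent of the two lemmas. Its point is that a layer with gate $I$ needs no
history: $\phi$ sees both $\bs h_t$ and $\bs x_t$, and their difference is
$\bs h_{t-1}$.

\begin{theorem}\label{thm:log}
$\ssmSAT^{\mathrm{fix}}_{\log}[\tiSSM\cap\diagSSM]$ is undecidable, even for SSM
with two layers whose gates are both $I$. The same holds over exact arithmetic.
\end{theorem}
\begin{proof}
Write configurations of $M$ as vectors $\bs c=(\bs e_q,c_1,c_2)\in\nats^{m+2}$,
and let $\bs c_0$ be the initial one. The function
$\sigma(x)=\relu(x)-\relu(x-1)$ is $1$ on positive integers and $0$ on all other
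integers; we apply it to vectors componentwise. Take the alphabet
\[
  \Sigma=\{(\sigma(\bs c),\,\bs c'-\bs c)\mid \bs c\vdash\bs c'\}
  \subseteq\reals^{2m+4},
\]
embedded by inclusion. The change made by a step depends only on the state and on
which counters are zero, that is, on $\sigma(\bs c)$. Hence $\Sigma$ has $4(m-1)$
letters, which can be read off $M$, and for every configuration $\bs c$,
\begin{equation}\label{eq:step}
  \bs c\vdash\bs c+\bs v\iff(\sigma(\bs c),\bs v)\in\Sigma.
\end{equation}

Both layers compute $\bs h_t=\bs h_{t-1}+\bs x_t$. The first starts from
$(\bs 0,\bs c_0)$. On the input $w=(\bs u_1,\bs v_1)\cdots(\bs u_n,\bs v_n)$, the
second half of its state $\bs h_t$ is $\bs c_t=\bs c_0+\bs v_1+\dots+\bs v_t$.
Its FNN outputs $(\varepsilon_t,f_t,0,\dots,0)$, where
\[
  \varepsilon_t=\lVert\sigma(\bs c_t-\bs v_t)-\bs u_t\rVert_1,\qquad
  f_t=(\bs v_t)_{q_f}\in\{0,1\}.
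\]
An FNN can do this because $|x|=\relu(x)+\relu(-x)$ and because $\bs u_t$, $f_t$
and $\varepsilon_t$ are non-negative. The second layer starts from $\bs 0$ and so
adds up the $\varepsilon_t$. One node of its FNN, passed on by $\out$, gives
\[
  \mathcal S(w)=\relu\bigl(f_n-(\varepsilon_1+\dots+\varepsilon_n)\bigr).
\]

Thus $w$ is accepted if and only if $f_n=1$ and $\bs u_t=\sigma(\bs c_{t-1})$ for
all $t$. In that case \eqref{eq:step} and induction on $t$ show that
$\bs c_0\vdash\dots\vdash\bs c_n$, and $f_n=1$ says that the last step enters
$q_f$. Conversely, the steps of a halting run spell an accepted word. So
$\mathcal S$ accepts some word if and only if $M$ halts.

Finally, all weights and biases lie in $\{-1,0,1\}$. On any word of length $n$,
the states of the first layer have entries of absolute value at most $n+1$, and
$\varepsilon_t\le m+2\le|\Sigma|$. Every intermediate value is therefore an
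integer of absolute value $\mathcal O(|\Sigma|\,n)$, and evaluation at
logarithmic precision is exact.
\end{proof}

\section{A Decidable Case}

Theorem~\ref{thm:main} uses one layer and Theorem~\ref{thm:log} uses identity
gates. A standard letter-counting argument shows that no reduction can have both
features.

\begin{theorem}
Over exact arithmetic, satisfiability is decidable for one-layer SSM with gate
$I$, an affine map $\inc$, and rational parameters.
\end{theorem}
\begin{proof}
Fix the last letter $b$, and let $n_a\in\nats$ count the occurrences of the
letter $a$ before the last position. The final state is
$\bs h_0+\inc(\emb(b))+\sum_a n_a\,\inc(\emb(a))$. For each node of $\phi$ and
$\out$, choose whether its argument is to be $\ge0$ or $\le0$. All values then
become affine in the $n_a$. The chosen inequalities and the equation
$\mathcal S(w)=1$ form an integer linear program, whose feasibility is decidable
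\cite{Sch86}. There are finitely many choices to try.
\end{proof}

\section{Outlook}

Undecidability of $\ssmSAT$ needs neither depth nor any work by the position-wise
networks. It arises as soon as one asks whether a diagonal linear recurrence,
driven by finitely many input vectors, can reach a given hyperplane. Over exact
arithmetic, bounding the number of layers or the depth of the networks therefore
cannot make verification decidable.

The price of the single layer in our proof is an alphabet exponential in the
number of machine states. This does not affect undecidability, but the
construction does not address the complexity bounds of \cite{AL25} for bounded
context length and fixed bit-width. It would be interesting to determine the
smallest dimension in which one layer already has an undecidable satisfiability
problem.

\end{document}
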